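# Global convergence of projected fixed-point iteration for low-rank matrices and tensors at the unprojected rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-point iteration in which every iterate is truncated to low rank, for matrices and for tensors in any tree format. The truncation is a damped sweep which, for tensor trains, costs as much as standard rounding. We prove that for every contraction with factor $\delta<1$ and every initial point, the iteration with rank $R\ge 16r/(1-\delta)$ reaches the accuracy of the best rank-$r$ approximation, up to the factor $\sqrt{3/(1-\delta)}$. It does so at the rate $\delta$ of the unprojected iteration, after a bounded delay. No constant depends on the singular values of the solution, and neither the rank nor the accuracy depends on the order of the tensor. A counter-example shows that for tensor trains the delay is optimal, up to absolute constants, among all methods that evaluate the contraction at rank-$R$ points. We also obtain a rank-adaptive scheme in which all iterates have quasi-optimal ranks.

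## 1. Introduction

Low-rank formats make it possible to solve equations whose unknown is too large to be stored. A common approach is to take a convergent iteration and to reduce the rank after every step. Low-rank sets are not convex, so this reduction can increase the error, and the basic question is how much of the original convergence survives.

Kolesnikov and Oseledets [11] studied this question for matrices and the projector-splitting retraction. They proved that the rate is preserved if the initial error is small compared with the smallest singular value of the solution, and they showed that the method can fail otherwise. In their experiments it was typically as fast as the unprojected iteration far outside this region. The normal part of the error descended a staircase whose steps were the singular values. They left open the explanation of this behaviour, the adaptive choice of the rank, and the tensor case. In this paper we show that, with a modified truncation and a proportional increase of the rank, the unprojected rate holds globally for every contraction and in every tree format.

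Let $\mathcal H=\mathbb R^{n_1\times\dots\times n_d}$ carry the Frobenius norm $\|\cdot\|$, and let $\|\cdot\|_2$ denote the spectral norm. Let $\Phi:\mathcal H\to\mathcal H$ be a contraction with factor $\delta\in(0,1)$ and fixed point $X_*$. Our upper bounds use only the inequality
$$\|\Phi(Y)-X_*\|\le\delta\|Y-X_*\|. \tag{1.1}$$
A *tree format* is a list $t_1,\dots,t_m$ of nonempty proper subsets of $\{1,\dots,d\}$ such that
$$t_i\subset t_j\quad\text{or}\quad t_i\cap t_j=\emptyset\qquad\text{whenever } i<j. \tag{1.2}$$
Let $X^{\langle j\rangle}$ be the unfolding of $X$ whose rows are indexed by the modes in $t_j$. Put
$$\mathcal M_r=\{X:\operatorname{rank}X^{\langle j\rangle}\le r\ \text{ for all } j\},\qquad \eta_r=\min_{X\in\mathcal M_r}\|X_*-X\|.$$
This covers matrices ($m=1$), tensor trains ($t_j=\{1,\dots,j\}$, $m=d-1$), and the Tucker and hierarchical Tucker formats. We do not assume that $X_*$ has low rank.

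The projected iteration is
$$Y_{k+1}=T_R(\Phi(Y_k)),\qquad k=0,1,\dots, \tag{1.3}$$
where $T_R:\mathcal H\to\mathcal M_R$ is defined in Section 2. Our main result, Theorem 5.2, states that for $R\ge16r/(1-\delta)$ and every $Y_0$,
$$\|Y_k-X_*\|^2\le \exp\Big(\frac{16r}{R}\min\Big\{k,\frac{16m}{1-\delta}\Big\}\Big)\,\delta^{2k}\|Y_0-X_*\|^2+\frac{3\eta_r^2}{1-\delta}. \tag{1.4}$$
The exponential factor is bounded in $k$, and for matrices it is at most an absolute constant. For any order $d$, the first term is at most $\delta^k\|Y_0-X_*\|^2$, so the guaranteed number of steps is at most doubled. Theorem 6.1 shows that for tensor trains no method can improve the exponent by more than an absolute factor.

As in [11], we split the error into two parts, which play the roles of the tangent and normal components. We estimate the second part in two ways. The first estimate is uniform and gives global convergence. The second shows that a step loses accuracy only while the error passes the singular values of the solution, and that each singular value is paid for only once.

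## 2. Damped sweep

The projector-splitting retraction [13, 14] and SVD rounding [7, 16] both apply a sequence of orthogonal projectors, each acting on a group of modes. We replace the projectors by damped ones, and apply them first forward and then backward. A matrix $A_j$ acts on tensors by the rule $(A_jX)^{\langle j\rangle}=A_jX^{\langle j\rangle}$. Singular values are listed in decreasing order and padded with zeros.

**Algorithm 1: The damped sweep.**

*Data:* a tensor $Z$ and a rank $R$. *Result:* $T_R(Z)$.

1. Set $Z_0=Z$.
2. For $j=1,\dots,m$, compute the SVD $Z_{j-1}^{\langle j\rangle}=\sum_i z_iu_iv_i^\top$ and set
$$\mu_j=z_{R+1}^2,\qquad A_j=\sum_{i:\,z_i^2>\mu_j}\Big(1-\frac{\mu_j}{z_i^2}\Big)^{1/2}u_iu_i^\top,\qquad Z_j=A_jZ_{j-1}.$$
3. Return $T_R(Z)=A_1A_2\cdots A_mZ_m$.

Step 2 replaces $z_i$ by $(z_i^2-\mu_j)_+^{1/2}$. This is the shrinkage of the Frequent Directions algorithm [6]. For a matrix, the whole algorithm replaces $z_i$ by $(z_i-\mu_1/z_i)_+$, which is the nonnegative garrote [4].

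For a tensor train with right-orthogonal cores, step 2 is the usual rounding sweep, except that the factor passed to the next core is multiplied by the diagonal matrix of damping coefficients. Step 3 inserts the same diagonal matrix once more at each bond. The cost is therefore $O(dn\bar R^3)$ for mode sizes at most $n$ and input ranks at most $\bar R$, as in [16].

Once $Z$ is fixed, we regard the $A_j$ as fixed symmetric operators on $\mathcal H$ with $0\preceq A_j\preceq I$. Condition (1.2) gives the following property.

**(P)** For $i<j$, the operator $A_i$ multiplies the $j$-th unfolding, from the left or from the right, by a matrix of spectral norm at most one. Hence it increases none of the singular values of this unfolding.

Define
$$B=A_1\cdots A_mA_m\cdots A_1,\qquad C_j=(I-A_j^2)^{1/2}A_{j-1}\cdots A_1 .$$

**Lemma 2.1.** *We have $T_R(Z)=BZ\in\mathcal M_R$ and*
$$B+\sum_{j=1}^mC_j^\top C_j=I, \tag{2.1}$$
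$$\|(C_jZ)^{\langle j\rangle}\|_2^2\le\mu_j,\qquad \|C_jZ\|^2\ge(R+1)\mu_j. \tag{2.2}$$

*Proof.* The matrix $A_j$ has rank at most $R$, and $T_R(Z)=A_1\cdots A_{j-1}(A_jW)$ for some tensor $W$. By (P), the $j$-th unfolding of $T_R(Z)$ has rank at most $R$.

Let $B_0=I$ and $B_j=A_1\cdots A_jA_j\cdots A_1$. Then $C_j^\top C_j=B_{j-1}-B_j$, and summation gives (2.1). Finally,
$$(C_jZ)^{\langle j\rangle}=(I-A_j^2)^{1/2}Z_{j-1}^{\langle j\rangle}=\sum_i\min\{z_i,\sqrt{\mu_j}\}\,u_iv_i^\top .$$
The first $R+1$ singular values of this matrix equal $\sqrt{\mu_j}$, which proves (2.2). ∎

The purpose of the damping is (2.2): whatever the sweep discards has a flat spectrum, so it correlates weakly with every matrix of rank $r\ll R$.

## 3. Decomposition of the error into the retained and discarded parts

Write $CX=(C_1X,\dots,C_mX)\in\mathcal H^m$ and $\mu=\sum_j\mu_j$. Since $B\succeq0$, Lemma 2.1 gives
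$$C^\top C=I-B,\qquad \|CX\|\le\|X\|,\qquad \|CZ\|^2\ge(R+1)\mu. \tag{3.1}$$

**Lemma 3.1.** *For every $X\in\mathcal H$, with $H=Z-X$,*
$$\|T_R(Z)-X\|^2\le\|H\|^2-\|CZ\|^2+2\langle CZ,CX\rangle=\big(\|H\|^2-\|CH\|^2\big)+\|CX\|^2. \tag{3.2}$$

*Proof.* We have $T_R(Z)-X=H-C^\top CZ$ and $\|C^\top CZ\|\le\|CZ\|$. Hence
$$\|T_R(Z)-X\|^2\le\|H\|^2-2\langle CZ,CH\rangle+\|CZ\|^2 .$$
Substituting $CH=CZ-CX$ gives both expressions. ∎

The term $\|H\|^2-\|CH\|^2=\langle BH,H\rangle$ is the part of the incoming error that the sweep retains. It corresponds to the tangent component in [11]. The term $\|CX\|^2$ is the part of $X$ that the sweep discards, and it corresponds to the normal component.

## 4. Estimates for the discarded part of the error

In this section $X\in\mathcal M_r$, $r\le R$ and $H=Z-X$. The first estimate involves neither the singular values nor the format.

**Theorem 4.1.** *The following inequalities hold:*
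$$\|CX\|^2\le\frac{R+1}{R+1-r}\|CH\|^2,\qquad \|T_R(Z)-X\|^2\le\frac{R+1}{R+1-r}\|Z-X\|^2, \tag{4.1}$$
$$\langle CZ,CX\rangle\le r\mu+\sqrt{r\mu}\,\|H\|. \tag{4.2}$$

*Proof.* Fix $j$, and let $\hat Z,\hat X,\hat H$ be the $j$-th unfoldings of $C_jZ,C_jX,C_jH$. By (P), $\operatorname{rank}\hat X\le r$. Let $Q$ be the orthogonal projector onto the row space of $\hat X$. By (2.2),
$$\|\hat ZQ\|^2\le r\mu_j,\qquad \|\hat H(I-Q)\|^2=\|\hat Z(I-Q)\|^2\ge(R+1-r)\mu_j .$$
Put $t^2=r/(R+1-r)$. Since $\hat X=\hat ZQ-\hat HQ$, the Cauchy–Schwarz inequality gives
$$\|\hat X\|\le t\|\hat H(I-Q)\|+\|\hat HQ\|\le\sqrt{1+t^2}\,\|\hat H\|.$$
Squaring and summing over $j$ proves the first inequality in (4.1). Then (3.2) gives $\|T_R(Z)-X\|^2\le\|H\|^2+t^2\|CH\|^2$, and the second inequality follows from (3.1). Finally,
$$\langle\hat Z,\hat X\rangle=\langle\hat ZQ,\hat ZQ-\hat HQ\rangle\le r\mu_j+\sqrt{r\mu_j}\,\|C_jH\|.$$
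Summing over $j$, and using Cauchy–Schwarz and $\|CH\|\le\|H\|$, we get (4.2). ∎

Theorem 4.1 allows a fixed relative loss at every step. To recover the rate $\delta$ we need losses with a finite sum. Let $\sigma_{j1}\ge\dots\ge\sigma_{jr}\ge0$ be the singular values of $X^{\langle j\rangle}$. For $u\ge0$ define
$$G_j(u)=\max\Big\{\sum_{i=1}^r\alpha_i\sigma_{ji}\ :\ 0\le\alpha_i\le1,\ \sum_{i=1}^r\alpha_i\sigma_{ji}^2\le u\Big\},$$
$$\Gamma(u)=\min\Big\{ru,\ \sum_{j=1}^mG_j(4u)^2\Big\}.$$
These functions are nondecreasing and vanish at zero. They are determined by $X$ and do not depend on $Z$.

**Lemma 4.2.** *If $R\ge2r$, then*
$$\langle CZ,CX\rangle\le2r\mu+\sqrt{\mu\,\Gamma(\|H\|^2)}. \tag{4.3}$$

*Proof.* By (4.2) and Cauchy–Schwarz, it is enough to prove for each $j$ that
$$\langle C_jZ,C_jX\rangle\le2r\mu_j+\sqrt{\mu_j}\,G_j(4\|H\|^2). \tag{4.4}$$
Apply $A_{j-1}\cdots A_1$ to $Z,X,H$, and let $\tilde Z,\tilde X,\tilde H$ be the $j$-th unfoldings of the results. Then $\|\tilde H\|\le\|H\|$. Put
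$$W=(I-A_j^2)\tilde Z=\sum_{z_i>0}\min\{z_i,\mu_j/z_i\}\,u_iv_i^\top .$$
This matrix satisfies
$$\|W\|_2\le\sqrt{\mu_j},\qquad\|\tilde Z^\top W\|_2\le\mu_j,\qquad\|W\tilde Z^\top\|_2\le\mu_j .$$
Let $\tilde X=\sum_is_ip_iq_i^\top$ be a compact SVD. By (P) it has at most $r$ terms, and
$$\langle C_jZ,C_jX\rangle=\langle W,\tilde X\rangle=\sum_is_i\,p_i^\top Wq_i .$$
Set $\tau_i^2=\|\tilde Hq_i\|^2+\|\tilde H^\top p_i\|^2$, so that $\sum_i\tau_i^2\le2\|H\|^2$. From $s_ip_i=(\tilde Z-\tilde H)q_i$ and $s_iq_i=(\tilde Z-\tilde H)^\top p_i$ we get
$$s_i\,p_i^\top Wq_i\le\mu_j+\tau_i\|Wq_i\|,\qquad s_i\|Wq_i\|\le\mu_j+\sqrt{\mu_j}\,\tau_i .$$
If $s_i>\tau_i$, these give $s_i\,p_i^\top Wq_i\le2\mu_j+\sqrt{\mu_j}\,\tau_i^2/s_i$. If $s_i\le\tau_i$, we use $s_i\,p_i^\top Wq_i\le\sqrt{\mu_j}\,s_i$. Let $\alpha_i=\min\{1,\tau_i^2/s_i^2\}$, and set $\alpha_i=s_i=0$ for $i>\operatorname{rank}\tilde X$. Then
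$$\langle C_jZ,C_jX\rangle\le2r\mu_j+\sqrt{\mu_j}\sum_i\alpha_is_i,\qquad\sum_i\alpha_is_i^2\le2\|H\|^2 .$$

It remains to pass from $s_i$ to $\sigma_{ji}$. By (P), $s_i\le\sigma_{ji}$. By the telescoping identity from Lemma 2.1 and by (4.1),
$$\sum_i(\sigma_{ji}^2-s_i^2)=\|X\|^2-\|\tilde X\|^2=\sum_{l<j}\|C_lX\|^2\le2\|H\|^2 .$$
Thus $\sum_i\alpha_i\sigma_{ji}^2\le4\|H\|^2$, and so $\sum_i\alpha_is_i\le\sum_i\alpha_i\sigma_{ji}\le G_j(4\|H\|^2)$. This proves (4.4). ∎

The next lemma removes the singular values from the final estimate.

**Lemma 4.3.** *If $u_0,u_1,\dots$ are positive and $u_{k+1}\le\delta u_k$, then*
$$\sum_{k\ge0}\frac{G_j(u_k)^2}{u_k}\le\frac{4r}{1-\delta}.$$

*Proof.* The maximum that defines $G_j$ is attained by using the smallest nonzero singular values first. Hence $G_j$ is continuous and piecewise linear. For each nonzero $\sigma_{ji}$ it has slope $1/\sigma_{ji}$ on an interval of length $\sigma_{ji}^2$, and after these intervals it is constant. Each nonzero singular value therefore contributes exactly one to $\int_0^\infty G_j'(u)^2\,du$. Hardy's inequality [9, Theorem 327] gives
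$$\int_0^\infty\frac{G_j(u)^2}{u^2}\,du\le4\int_0^\infty G_j'(u)^2\,du\le4r .$$
The intervals $[u_k,u_k/\delta]$ have disjoint interiors. Since $G_j$ is nondecreasing, the $k$-th interval contributes at least $(1-\delta)G_j(u_k)^2/u_k$ to the integral on the left. ∎

## 5. Error estimate

Let $X\in\mathcal M_r$ be a best approximation of $X_*$, and let $G_j$ and $\Gamma$ be built from $X$. We begin with a single step.

**Lemma 5.1.** *If $R\ge16r$, then for every $Z$,*
$$\|T_R(Z)-X_*\|^2\le\|Z-X_*\|^2+\frac4R\,\Gamma(\|Z-X\|^2)+2\eta_r^2 .$$

*Proof.* Apply Lemma 3.1 with $X_*$ in place of $X$, and use
$$2\langle CZ,C(X_*-X)\rangle\le\tfrac12\|CZ\|^2+2\eta_r^2 .$$
Write $\Gamma=\Gamma(\|Z-X\|^2)$. By (3.1) and (4.3),
$$\|T_R(Z)-X_*\|^2-\|Z-X_*\|^2-2\eta_r^2\le-\frac R2\mu+4r\mu+2\sqrt{\mu\Gamma}\le-\frac R4\mu+2\sqrt{\mu\Gamma}\le\frac{4\Gamma}R .\qquad∎$$

**Theorem 5.2.** *Let $\Phi$ satisfy (1.1), let $r\ge1$, and let $R\ge16r/(1-\delta)$. In every tree format, for every $Y_0$ and all $k\ge0$, the iterates (1.3) satisfy*
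$$\|Y_k-X_*\|^2\le \exp\Big(\frac{16r}{R}\min\Big\{k,\frac{16m}{1-\delta}\Big\}\Big)\,\delta^{2k}\|Y_0-X_*\|^2+\frac{3\eta_r^2}{1-\delta}.$$
*Moreover,*
$$\|Y_k-X_*\|^2\le\delta^k\|Y_0-X_*\|^2+\frac{3\eta_r^2}{1-\delta}. \tag{5.1}$$

*Proof.* Put $\gamma=16r/R\le1-\delta$ and $a=3\eta_r^2/(1-\delta)$. Note that $\delta^2(1+\gamma)\le\delta^2(2-\delta)\le\delta$. Define
$$b_0=\|Y_0-X_*\|^2,\qquad b_{k+1}=\delta^2b_k+\frac4R\Gamma(4\delta^2b_k).$$

We show by induction that $\|Y_k-X_*\|^2\le b_k+a$. This is clear for $k=0$. If it holds for $k$, then $Z=\Phi(Y_k)$ satisfies
$$\|Z-X_*\|^2\le\delta^2(b_k+a),\qquad\|Z-X\|^2\le2\delta^2b_k+2(\delta^2a+\eta_r^2).$$
Since $\Gamma$ is nondecreasing and $\Gamma(v)\le rv$,
$$\Gamma(u+v)\le\max\{\Gamma(2u),\Gamma(2v)\}\le\Gamma(2u)+2rv .$$
Lemma 5.1 now gives
$$\|Y_{k+1}-X_*\|^2\le b_{k+1}+\delta^2a+\gamma(\delta^2a+\eta_r^2)+2\eta_r^2\le b_{k+1}+\delta a+3\eta_r^2=b_{k+1}+a .$$

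It remains to estimate $b_k$. If $b_0=0$, all $b_k$ vanish. Otherwise write $b_{k+1}=\delta^2(1+\omega_k)b_k$ and $u_k=16\delta^2b_k$. The definition of $\Gamma$ gives
$$0\le\omega_k\le\gamma,\qquad\omega_k\le\frac{64}R\sum_{j=1}^m\frac{G_j(u_k)^2}{u_k}.$$
The first bound implies $b_{k+1}\le\delta b_k$, which proves (5.1). It also allows us to apply Lemma 4.3 to the second bound:
$$\sum_{k\ge0}\omega_k\le\frac{256\,mr}{R(1-\delta)}=\gamma\,\frac{16m}{1-\delta}.$$
The theorem follows from $b_k\le\delta^{2k}b_0\exp(\omega_0+\dots+\omega_{k-1})$. ∎

The iteration uses neither $\delta$ nor $r$, so the theorem holds for all admissible $r$ at once. If the solution has exactly low rank, a smaller $R$ is enough for convergence.

**Corollary 5.3.** *Let $X_*\in\mathcal M_r$. If $R+1>r/(1-\delta^2)$, then $Y_k\to X_*$ linearly from every $Y_0$, with factor at most $\delta\sqrt{(R+1)/(R+1-r)}<1$. If $R\ge16r/(1-\delta)$, then*
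$$\|Y_k-X_*\|\le\exp\Big(\frac{128\,mr}{R(1-\delta)}\Big)\,\delta^k\,\|Y_0-X_*\|.$$

*Proof.* The first claim follows from (1.1) and (4.1). The second is Theorem 5.2 with $\eta_r=0$. ∎

## 6. Counter-example

We now show that the exponential factor in (1.4) cannot be avoided. In this section the format is the tensor train. A *rank-$R$ method* starts at $Y_0=0$ and chooses each $Y_j\in\mathcal M_R$ as a measurable function of $\Phi(Y_0),\dots,\Phi(Y_{j-1})$ and of an independent random seed. Its memory and computing time are unrestricted.

The counter-example in [11] returns an error in a fixed direction, with size proportional to the current error. We chain many maps of this kind, so that each evaluation reveals only one new piece of the solution.

**Theorem 6.1.** *Let $1/2\le\delta<1$, and let $d\ge4$, $\lambda\ge1$, $k\ge1$ be integers. Put*
$$c=2^{-14},\qquad\vartheta=\min\Big\{1+\frac c\lambda,\ \delta^{-2}\Big\},\qquad\ell=\min\Big\{k,\Big\lfloor\frac d{20(1-\delta)}\Big\rfloor\Big\}.$$
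*For all sufficiently large $r$ and $R=\lambda r$, there are mode sizes and a random contraction $\Phi$, with factor $\delta$ and fixed point $X_*\in\mathcal M_r$, such that every rank-$R$ method satisfies, with probability at least $9/10$,*
$$\|Y_k-X_*\|^2\ge\tfrac18\,\vartheta^{\ell}\,\delta^{2k}\,\|Y_0-X_*\|^2 .$$

*Proof.* Set
$$L=\Big\lfloor\frac1{1-\delta}\Big\rfloor\ge2,\quad K=\Big\lfloor\frac d2\Big\rfloor,\quad N=(K-1)L,\quad q=4\lambda,\quad g=\Big\lfloor\frac{r-2}L\Big\rfloor .$$
Then $\delta^L\ge(1-1/L)^L\ge1/4$ and $1/(1-\delta^2)\le L\le N$. Since $K-1\ge d/5$, we have $\ell\le N/2$. For large $r$ we also have $Lgq\ge2R$. Choose $\epsilon>0$, independently of $r$, so that
$$(1+\epsilon)^{2k+2}\le\tfrac32,\qquad(1+\epsilon)^{2L}\le2,\qquad(1+\epsilon)^2\Big(1+\frac c\lambda\Big)\le1+\frac{2c}\lambda .$$
Put $\delta'=\delta/(1+\epsilon)$, so that $\delta'^{\,2L}\ge1/32$.

*The solution.* Number the indices of each mode from $0$, and take all mode sizes equal to $(L+k)gq+1$. For $b=1,\dots,K$, the *slice* $Y^{[b]}$ is the square matrix obtained by letting the indices of modes $2b-1$ and $2b$ run over $1,\dots,Lgq$ and setting all other indices to $0$. Different slices are disjoint. Each is a submatrix of an unfolding, so $\operatorname{rank}Y^{[b]}\le R$ for $Y\in\mathcal M_R$.

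Divide the diagonal of each slice into $L$ *cells* of $gq$ entries. Number the cells $0,\dots,KL-1$, slice by slice, and let $b(i)$ be the slice that contains cell $i$. Take $k$ further disjoint cells of the same size among the entries $(i_1,0,\dots,0)$ with $i_1\ge1$. Number them $KL,\dots,J$, where $J=KL+k-1$. Define nonincreasing amplitudes by
$$a_0=1,\qquad a_{i+1}=\delta\sqrt\vartheta\,a_i\quad(i<N),\qquad a_{i+1}=\delta'a_i\quad(i\ge N).$$

Split every cell into $g$ groups of $q$ entries. In each group of cell $i$, choose one entry uniformly and independently, and give it the value $a_i$. Set all other entries of the tensor to zero. This defines $X_*$.

In any unfolding of $X_*$, the additional cells and the slices to the left of the cut together contribute rank at most one. The same is true of the slices to the right. At most one slice is cut, and it has rank $Lg\le r-2$. Hence $X_*\in\mathcal M_r$.

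Let $M=\mathbb EX_*$, and write $X_*=M+\sum_iD_i$ with $D_i$ supported on cell $i$. The $D_i$ are independent and mutually orthogonal, and
$$h_i^2:=\|D_i\|^2=g(1-1/q)a_i^2 .$$

*The contraction.* For a tensor $Y$ put $F=Y-M$. Let $F_i$ be the restriction of $F$ to cell $i$, and let $\varphi_i\in[0,\pi]$ be the angle between $F_i$ and $D_i$. Define
$$\psi_i=\min\{(1+\epsilon)\varphi_i,\ \pi/2\},\qquad(x_i,y_i)=\|F_i\|(\cos\psi_i,\sin\psi_i),$$
with $(x_i,y_i)=0$ if $F_i=0$.

The map $F_i\mapsto(x_i,y_i)$ is $(1+\epsilon)$-Lipschitz. Indeed, two vectors with norms $f,f'$ at angle $\theta$ have squared distance $(f-f')^2+4ff'\sin^2(\theta/2)$. Their images have the same norms and form an angle $\theta'\le(1+\epsilon)\theta$. By concavity of the sine, $\sin(\theta'/2)\le(1+\epsilon)\sin(\theta/2)$.

Let $w_b$ be the Euclidean norm of the vector formed by the off-diagonal entries of $F^{[b]}$ and the numbers $y_i$ with $b(i)=b$. Equivalently,
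$$w_b^2=\|F^{[b]}\|^2-\sum_{b(i)=b}x_i^2 .$$
Define $\xi_i\ge0$ by
$$\xi_i^2=(h_i-x_i)^2+\frac1Lw_{b(i)+1}^2\quad(i<N),\qquad\xi_i^2=(h_i-x_i)^2\quad(i\ge N).$$
Each $w_b$ occurs at most $L$ times. Therefore $Y\mapsto(\xi_0,\dots,\xi_J)$ is $(1+\epsilon)$-Lipschitz, and it vanishes at $Y=X_*$. It follows that
$$\Phi(Y)=X_*-\sum_{i=0}^{J-1}\min\Big\{1,\frac{\delta'\xi_i}{h_{i+1}}\Big\}D_{i+1}$$
is a contraction with factor $\delta$ and fixed point $X_*$.

*One cell per evaluation.* Call $Y\in\mathcal M_R$ *$j$-blind* if $x_i=0$ for all $i\ge j$. We claim that then $\delta'\xi_i\ge h_{i+1}$ for $j\le i<J$. For $i\ge N$ this holds with equality.

For $i<N$, let $b=b(i)+1$. The matrix $M^{[b]}$ is diagonal of size $Lgq\ge2R$, and its diagonal entries are at least $\delta'^{\,2L}a_i/q\ge a_i/(32q)$. By the Eckart–Young theorem,
$$\frac{w_b^2}L=\frac{\|Y^{[b]}-M^{[b]}\|^2}L\ge\frac{gq}2\cdot\frac{a_i^2}{2^{10}q^2}\ge\frac{2c}\lambda h_i^2 .$$
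Hence $\delta'^{\,2}\xi_i^2\ge\delta^2(1+c/\lambda)h_i^2\ge h_{i+1}^2$, as claimed.

Consequently, at a $j$-blind point $\Phi$ coincides with
$$\Phi_j(Y)=M+D_0+\sum_{i<j}\Big(1-\frac{\delta'\xi_i}{h_{i+1}}\Big)_+D_{i+1},$$
where the $\xi_i$ and $w_b$ are now computed with $x_l$ replaced by $0$ for all $l\ge j$. The map $\Phi_j$ depends only on $D_0,\dots,D_j$.

Run the method with its $j$-th query $\tilde Y_j$ answered by $\Phi_j(\tilde Y_j)$. Then $\tilde Y_j$ is independent of $D_i$ for $i\ge j$. For a fixed $F_i\ne0$, independence of the groups gives $\mathbb E\langle F_i,D_i\rangle^2\le a_i^2\|F_i\|^2/q$, and so $\mathbb E\cos^2\varphi_i\le1/g$. On the other hand, $x_i\ne0$ requires $\cos\varphi_i>\beta$, where $\beta=\cos\frac{\pi}{2+2\epsilon}>0$.

By Markov's inequality and a union bound, $\tilde Y_j$ is $j$-blind for all $j\le k$ with probability at least
$$1-\frac{(k+1)(J+1)}{g\beta^2}.$$
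This exceeds $9/10$ for large $r$. On this event, induction shows that $Y_j=\tilde Y_j$ for all $j\le k$.

*The error.* Put $\Sigma=\sum_{i<N}h_i^2$. Since $Y_k$ is $k$-blind and $\ell\le N/2$,
$$(1+\epsilon)^2\|Y_k-X_*\|^2\ge\sum_{i\ge k}\xi_i^2\ge\sum_{i\ge k}h_i^2\ge\delta'^{\,2(k-\ell)}\sum_{i=\ell}^{N-1}h_i^2\ge\tfrac12\,\delta'^{\,2(k-\ell)}(\delta^2\vartheta)^\ell\,\Sigma .$$
Thus $\|Y_k-X_*\|^2\ge\frac13\vartheta^\ell\delta^{2k}\Sigma$. Finally,
$$\|Y_0-X_*\|^2=\frac q{q-1}\sum_ih_i^2\le\frac43\Big(\Sigma+\frac{h_N^2}{1-\delta^2}\Big)\le\frac83\,\Sigma .\qquad∎$$

**Remark 6.2.** If $R\ge16r/(1-\delta)$, then $\vartheta=1+cr/R$. So, in the range of Theorem 6.1, the best worst-case reduction of the squared error by a rank-$R$ method is
$$\delta^{2k}\exp\Big(\Theta\Big(\frac rR\min\Big\{k,\frac d{1-\delta}\Big\}\Big)\Big),$$
up to an absolute factor, and (1.3) attains it. If instead $R/r\le c\delta^2/(1-\delta^2)$, then $\vartheta\delta^2=1$, and every method stalls for a number of steps proportional to $d$. A rank of order $r/(1-\delta)$ is therefore necessary for convergence that is uniform in $d$.

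## 7. Examples

### 7.1. Stair case

Let $X_*$ be a matrix with nonzero singular values $\sigma_1,\dots,\sigma_r$, and let $R\ge16r$. Since $G_1(u)\le\sum_i\min\{\sigma_i,u/\sigma_i\}$, Lemma 5.1 with $h=\|\Phi(Y_k)-X_*\|>0$ gives
$$\|Y_{k+1}-X_*\|^2\le h^2\Big[1+\frac{16}R\Big(\sum_{i=1}^r\min\Big\{\frac{\sigma_i}{2h},\frac{2h}{\sigma_i}\Big\}\Big)^2\Big].$$
Suppose that the singular values are widely separated, as in the experiment of [11]. While $h$ lies deep inside a gap, the truncation loses almost nothing. When $h$ passes a singular value, it loses a factor $1+O(1/R)$, however small that singular value is. This is the form that the staircase takes for (1.3).

### 7.2. Unknown rank

The residual $\rho(Y)=\|\Phi(Y)-Y\|$ is computable and satisfies
$$(1-\delta)\|Y-X_*\|\le\rho(Y)\le2\|Y-X_*\|.$$
By Theorem 5.2, slow decay of the residual certifies that the rank is too small.

Fix a tolerance $0<\varepsilon<\rho(0)$, and let $k_0$ be the least integer with $\delta^{k_0}\le(1-\delta)^2/32$. Start from $Y=0$ and $s=1$. While $\rho(Y)>\varepsilon$, repeat the following cycle.

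1. Make $k_0$ steps of (1.3) from $Y$ with $R=\lceil16s/(1-\delta)\rceil$, and call the result $Y'$.
2. If $\rho(Y')\le\rho(Y)/2$, replace $Y$ by $Y'$. Otherwise keep $Y$ and double $s$.

**Corollary 7.1.** *Let $r_\varepsilon$ be the least $r\ge1$ with $\eta_r\le\varepsilon\sqrt{1-\delta}/10$. The scheme stops after at most $\lceil\log_2(\rho(0)/\varepsilon)\rceil+\lceil\log_2r_\varepsilon\rceil$ cycles, with $\|Y-X_*\|\le\varepsilon/(1-\delta)$. Every iterate has ranks at most $\lceil32r_\varepsilon/(1-\delta)\rceil$.*

*Proof.* By (5.1),
$$\rho(Y')^2\le\frac{\rho(Y)^2}8+\frac{12\eta_s^2}{1-\delta}.$$
If $s\ge r_\varepsilon$, the last term is at most $0.12\,\varepsilon^2<\rho(Y)^2/8$, so $Y'$ is accepted. Hence $s$ is doubled at most $\lceil\log_2r_\varepsilon\rceil$ times and stays below $2r_\varepsilon$. Each of the remaining cycles halves the residual. ∎

These bounds do not involve $d$, and they require no assumption on the decay of $\eta_r$.

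### 7.3. Linear systems

Consider $\mathcal AX=F$, where $\mathcal A$ is symmetric with spectrum in $[1,\kappa]$, $\kappa>1$. Let $\mathcal A$ and $F$ be given in tensor train form with ranks at most $p$ and mode sizes at most $n$. The Richardson map $\Phi(Y)=Y-\frac2{\kappa+1}(\mathcal AY-F)$ is a contraction with $1-\delta=2/(\kappa+1)$.

Take $R=\lceil8(\kappa+1)r\rceil$, $Y_0=0$ and $0<\varepsilon\le1/2$. By (5.1), after $k=\lceil(\kappa+1)\log(1/\varepsilon)\rceil$ steps,
$$\|Y_k-X_*\|^2\le\varepsilon^2\|X_*\|^2+\tfrac32(\kappa+1)\,\eta_r^2 .$$
The tensors $\Phi(Y_k)$ have ranks $O(pR)$, so the total cost is $O(d\,n^2p^3r^3\kappa^4\log(1/\varepsilon))$. Thus a quasi-optimal solution is computed at a cost linear in $d$, with a quasi-optimality constant independent of $d$.

## 8. Related work

The projector-splitting scheme comes from dynamical low-rank approximation [13, 14]. Error bounds that are insensitive to small singular values were proved in [10], for finite times and under the assumption that the vector field is nearly tangent to the manifold. The question studied here, the two-part splitting of the error and the staircase picture come from [11].

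Truncation preserves local superlinear convergence [8]. For a linearly convergent iteration, the quasi-optimality factor $\sqrt m$ of SVD rounding [7, 16] gives the restrictive sufficient condition $\delta(1+\sqrt m)<1$. Bachmayr and Dahmen [2] avoid it by recompressing after a block of steps. The ranks are then quasi-optimal after recompression, but they may grow inside a block.

The closest result for tensors is due to Bachmayr and Schneider [3], who use soft thresholding. For a fixed threshold their iteration keeps the rate $\delta$, but converges to a modified point. By decreasing the threshold they obtain convergence to $X_*$, with rank bounds for all iterates. These bounds assume algebraic or exponential decay of the singular values, and they grow with the order. Theorem 5.2 and Corollary 7.1 remove both restrictions.

For vectors and matrices, global convergence with an enlarged rank is known in several forms. The tight expansion factor of hard thresholding is $1+\Theta(\sqrt{r/R})$ [17], which leads to $R$ of order $r/(1-\delta)^2$. The landscape guarantee in [19] is likewise quadratic in the condition number. For gradient methods, Liu and Barber [12] showed that shrinkage between hard and soft thresholding makes the dependence linear; see also [1]. So the benefit of such shrinkage is their observation. Their bound loses a fixed factor in the rate at every step, as the first part of Corollary 5.3 does. To our knowledge, the bounded total loss in (1.4) is new even for matrices.

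The shrinkage in step 2 and the use of the flatness property (2.2) are taken from Frequent Directions [6], where the same ratio as in (4.1) bounds the approximation error of a matrix sketch. Here the backward sweep and identity (2.1) turn flatness into a bound on the distance to every low-rank tensor. Section 6 uses standard devices from oracle complexity: a chain that reveals one component per query [15, 5], and a random solution hidden behind its symmetric mean [18].

## 9. Conclusions and perspectives

Every contraction can be iterated in a tree format with rank $O(r/(1-\delta))$, from any initial point, down to a quasi-optimal error and at its own rate. The curvature of the manifold plays no role. The delay is governed by the number of singular values of the solution rather than by their size, and for tensor trains it is optimal up to absolute constants.

The results have two limitations. First, they concern the damped sweep, which needs singular values of unfoldings of $\Phi(Y_k)$ and not only a tangent projection. It would be useful to know whether projector splitting with randomly refreshed bases satisfies (1.4) as well. Second, the counter-example is nonlinear and has large rank. For linear maps, methods with memory may achieve a better dependence on $1-\delta$. We have not tried to optimize the constants.
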